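# The Wise Men Puzzle with Social Conditions: Announcements with Constant Bounds Are Decidable for Any Number of Men and Colours

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the wise men puzzle, each of $n$ men sees every coloured spot except his own. A king makes an announcement and then questions the men until one of them can name his colour. We let the announcement be an anonymous ground program of Social Logic Programming, and ask when the king gets an answer. If the social conditions have constant bounds, then for every finite number of colours the outcome is defined, for all $n$ at once, by another such program, which can be computed. With $k$ colours and an announcement that counts up to $T$, the outcome depends only on counts up to $T(2k)^k$, and exponential dependence on $k$ is necessary. For fixed $k$ and $T$, the first answer comes within $O(n)$ rounds or never. If programs may use bounds proportional to $n$, together with auxiliary atoms, the outcome is still effectively definable for three colours. For four colours it need not be, and it is undecidable whether the king always gets an answer.

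## 1 Introduction

When a question is put to a group and nobody replies, everybody learns that the others did not know enough to reply. This may be enough for someone to reply the next time. The standard test of such reasoning is the wise men puzzle, also known as the muddy children puzzle (Fagin et al. 1995; van Ditmarsch 2026).

Buccafurri and Caminiti (2008) introduced *Social Logic Programming* (SOLP) for agents whose conclusions depend on how many other agents are in a given mental state. Their last example encodes the puzzle for two men and two colours, and they suggest that social conditions can also handle $n$ men.

A general question lies behind this suggestion. Cardinal social conditions count agents, whereas the wise men reason about each other's knowledge to an unbounded depth. Can the outcome of that reasoning always be expressed by counting, with one program for all $n$?

We study the following form of the puzzle. Each of $n$ men has a spot in one of $k$ colours and sees all spots but his own. The king makes a true public announcement about the spots. In each round he asks whether anybody knows his own colour, and the men respond simultaneously. The puzzle ends with the first positive answer. The rules, and the men's perfect reasoning, are common knowledge.

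**Example 1.** Suppose the king announces that some spot is white. If $w$ spots are white, he gets an answer in round $w$.

Suppose instead that he announces that exactly two colours occur. If two colours are available, he always gets an answer. If three are available, he never does. A man who shares his colour with somebody might have the other colour in use, and a man who does not might have the unused one.

**Example 2.** There are three colours, and the king announces that none is on more than half of the men. If $n$ is odd, he always gets an answer. If $n$ is even, he never does (see Section 5).

These examples use the two kinds of bounds found in SOLP programs: constants, and proportions of $n$. They behave very differently.

* **Constant bounds, any number of colours.** The outcome is defined by a computable SOLP program with constant bounds (Theorem 1). If the announcement counts each colour up to $T$, the outcome depends only on counts up to $T(2k)^k$. For fixed $k$ and $T$, the first answer comes within $O(n)$ rounds or never. Counting up to $2^{\Omega(k)}$ can be necessary, even for $T=2$ (Theorem 2).
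* **Proportional bounds.** With auxiliary atoms, these express exactly the Presburger properties of the colour counts. For three colours, the outcome is again defined by a computable program (Theorem 3). For four, it may be defined by no such program (Theorem 4).
* **Verification for all $n$.** Whether the king always gets an answer is decidable for constant bounds with any number of colours, and for proportional bounds with three colours. It is undecidable for proportional bounds with four colours (Theorem 5).
* **A decidable logic.** The constant-bound result extends to a logic with quantifiers over the men, knowledge, common knowledge, public announcements and unboundedly many silent rounds (Theorem 6).

The main result is Theorem 1. Its difficulty is that a man's doubt about his colour may rest on a chain of hypothetical situations whose length grows with $n$. Along such a chain, whole colour classes are emptied, split and refilled. We show that a community of bounded size can imitate every such chain, provided that it keeps reserves of men at up to $k$ different scales.

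Sections 2 and 3 give the syntax and semantics. Section 4 translates the outcome of the puzzle back into SOLP for constant bounds, and Section 5 treats proportional bounds. Section 6 concerns decision problems and Section 7 the epistemic logic. Related work and conclusions are in Sections 8 and 9. Three longer proofs are in the Appendix.

## 2 Syntax of Announcements

We use the ground, anonymous part of SOLP. As in the examples of Buccafurri and Caminiti, bounds may mention the number $n$ of agents.

**Definition 1.** A *bound* is an expression $\alpha n+\beta$ with $\alpha,\beta$ rational. It is *constant* if $\alpha=0$. A *social condition* (SC) is an expression
$$[l,h]\{L,s_1,\dots,s_r\},$$
where $l,h$ are bounds, $L$ is a non-empty set of literals, and $s_1,\dots,s_r$ ($r\ge0$) are SCs. The upper bound may be omitted.

**Definition 2.** A *rule* has the form $a\leftarrow body$ or $okay(a)\leftarrow body$. Its body is a conjunction of literals, SCs and negated SCs. Rules of the second form are *tolerance rules*.

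Fix $k\ge2$ *colour atoms* $col_1,\dots,col_k$. An *announcement program* is a finite set of rules with no colour atom in a head. Its other atoms are *auxiliary*.

For instance, "some spot is white" is written
$$ok\leftarrow not\ ok,\qquad ok\leftarrow white,\qquad ok\leftarrow[1,\ ]\{white\}.$$
The first rule forces $ok$ to be supported by one of the other two.

## 3 Semantics of Announcements and Silent Rounds

We first recall the social semantics. Give each agent $j$ an interpretation $I_j$, that is, a set of atoms. The SC $[l,h]\{L,s_1,\dots,s_r\}$ is *true for $j$ in a set $C$ of agents* if there is $D\subseteq C\setminus\{j\}$ such that

* $l\le|D|\le h$,
* every member of $D$ satisfies $L$, and
* every $s_i$ is true for $j$ in $D$.

These inequalities are read literally when the bounds are not integers. An SC in a rule body is evaluated in the whole community.

The family $(I_j)$ is a *social model* if two conditions hold. First, each $I_j$ consists exactly of the heads of $j$'s ordinary rules with true body, together with those $a\in I_j$ for which a rule with head $okay(a)$ has a true body. Second, the same holds when all SCs are deleted from the rules.

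A *placement* assigns a colour to each man. Its *world* is the non-zero vector $x\in\mathbb N^k$ of colour counts, and the *size* of $x$ is $|x|=\sum_c x_c$.

**Definition 3.** An announcement program $\mathcal P$ *defines* the set of worlds $x$ for which the following collection has a social model: for each colour $c$, exactly $x_c$ agents have the program $\mathcal P\cup\{col_c\leftarrow\}$.

The king announces that the actual world belongs to this set. Auxiliary atoms serve only to describe the set, and the men do not observe them.

For an integer $T\ge1$, let $x\wedge T$ be the vector with entries $\min(x_c,T)$. A set of worlds is a *$T$-threshold set* if membership of $x$ depends only on $x\wedge T$. It is *Presburger* if it is first-order definable in $(\mathbb N,+)$.

We use standard facts about Presburger arithmetic. It is decidable, and its definable sets are effectively the Boolean combinations of linear inequalities and congruences. They are also effectively the finite unions of sets $b+\mathbb Np_1+\dots+\mathbb Np_r$ (Ginsburg and Spanier 1966).

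**Proposition 1.** *Announcement programs with constant bounds define exactly the threshold sets. Arbitrary announcement programs define exactly the Presburger sets, and the only non-constant bounds needed have the form $n/2+\beta$. All conversions are effective.*

*Proof.* See the Appendix. ∎

We turn to the men's reasoning. Let $e_c$ be the $c$-th unit vector. If $x_c>0$ and $d\ne c$, passing from $x$ to $x-e_c+e_d$ is a *move from $c$ to $d$*.

**Definition 4.** The *silence operator* is
$$\Phi(X)=\{x\in X\mid \text{for every } c \text{ with } x_c>0,\ \text{some move from } c \text{ leads into } X\}.$$
For an announced set $S$, put $S_t=\Phi^t(S)$ and $S_\infty=\bigcap_tS_t$.

A man of colour $c$ is ignorant exactly when giving him some other colour yields a placement that is still possible. By induction, the placements compatible with $t$ silent rounds are those whose world lies in $S_t$. So the first answer comes in round $t$ exactly in the worlds of $S_{t-1}\setminus S_t$.

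We call $S\setminus S_\infty$ the *outcome* of $S$. It is the set of worlds in which the king gets an answer. We say that $S$ is *solvable for $n$* if $S_\infty$ contains no world of size $n$.

Call $X$ *self-supporting* if $X\subseteq\Phi(X)$. The operator $\Phi$ is monotone and treats each size separately, and there are finitely many worlds of each size. Hence $S_\infty$ is the greatest self-supporting subset of $S$.

For $v\in\mathbb N^k$, the *cell* of $v$ is $\{v+e_1,\dots,v+e_k\}$. These are the worlds that a man who sees the counts $v$ must consider. The operator $\Phi$ deletes the worlds that are the only member of $X$ in some cell. Thus $X$ is self-supporting if and only if no cell meets it in exactly one world.

## 4 Translation to SOLP Programs with Constant Bounds

**Theorem 1.** *Let $S$ be a $T$-threshold set over $k$ colours. Put $K=T(2k)^k$ and $N=(K+1)^k$.*

1. *$S_\infty$ is a $K$-threshold set.*
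2. *If the king gets an answer from $n$ men, he gets it within $Nn$ rounds.*
3. *If $S$ is unsolvable for some $n>kT$, it is unsolvable for every $n\ge K$.*

*In particular, from an announcement program with constant bounds one can compute a program with constant bounds that defines its outcome.*

The proof has three steps. We first single out the colours of a large world that hold an adequate reserve of men. We then show which moves preserve these reserves. Finally, we use those moves to let one world imitate another of a different size.

Put $w_t=T(2k)^{k+1-t}$ for $1\le t\le k+1$. Then $w_1=K$, $w_{k+1}=T$ and $w_t=2k\,w_{t+1}$. Write $y_{(1)}\ge\dots\ge y_{(k)}$ for the sorted entries of a world $y$, and let
$$\sigma_t(y)=y_{(t)}+\dots+y_{(k)}.$$
A set of colours is a *top set* of $y$ if no colour outside it has more men than a colour inside it.

**Definition 5.** Let $|y|\ge K$. Let $\nu$ be the largest integer in $\{1,\dots,k\}$ such that $\sigma_t(y)\ge w_t$ for all $t\le\nu$. The set $H(y)$ of *heavy* colours is the top set of size $\nu$.

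We have $y_{(\nu)}\ge\sigma_\nu(y)/k\ge2w_{\nu+1}$. If $\nu<k$, we also have $\sigma_{\nu+1}(y)<w_{\nu+1}$. Therefore
$$y_c\ge2w_{\nu+1}>T\ \text{ for } c\in H(y),\qquad y_c<w_{\nu+1}\ \text{ for } c\notin H(y).\tag{1}$$
This gap makes $H(y)$ unique. It also shows that $H(y)$ remains a top set after any single move.

Every top set extends to top sets of all larger sizes. Hence:
$$\text{if } A \text{ is a top set of } y \text{ and } \sigma_t(y)\ge w_t \text{ for all } t\le|A|, \text{ then } A\subseteq H(y).\tag{2}$$

**Lemma 1.** *Let $|y|\ge K$ and $H=H(y)$. Let $y'$ result from $y$ by a move from $c$ to $d$.*

*(a) If $d\notin H$, then $H\subseteq H(y')$.*

*(b) If $d$ is a least populated colour of $H\setminus\{c\}$, then $H\setminus\{c\}\subseteq H(y')$.*

*Proof.* Note that $\sigma_t$ is the size minus the sum of the $t-1$ largest entries.

(a) The set $H$ is a top set of both $y$ and $y'$, and none of its entries has increased. So $\sigma_t(y')\ge\sigma_t(y)\ge w_t$ for $t\le|H|$, and (2) applies.

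(b) Suppose first that $y_c>y_d$. If a set $A$ contains $d$ but not $c$, its total in $y'$ is at most the total in $y$ of $(A\setminus\{d\})\cup\{c\}$. No other set has a larger total than before. Thus no $\sigma_t$ decreases, and (2) gives $H\subseteq H(y')$.

Now suppose that $y_c\le y_d$. Then $A=H\setminus\{c\}$ is a top set of both $y$ and $y'$. We have $\sigma_1(y')=|y|\ge w_1$. Let $2\le t\le|A|$.

If $y_{(t-1)}>y_d$, the $t-1$ largest entries are unchanged, so $\sigma_t(y')=\sigma_t(y)\ge w_t$. Otherwise $y_d\ge y_{(t-1)}$. Every colour of $A$ has at least $y_d$ men in $y'$, so
$$\sigma_t(y')\ge y'_{(t)}\ge y_d\ge y_{(t-1)}\ge w_{t-1}/k\ge w_t.$$
By (2), $A\subseteq H(y')$. ∎

**Definition 6.** Write $x\preceq y$ if
$$|x|>kT,\qquad |y|\ge K,\qquad x\wedge T=y\wedge T,\qquad x_c\le y_c\ \text{ for all } c\notin H(y).$$

The two sizes need not agree. On the heavy colours of $y$, the world $x$ may be arbitrarily larger than $y$. Note that $y\preceq y$ whenever $|y|\ge K$.

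**Lemma 2.** *Suppose that $x\preceq y$, $x\in S_{t+|x|}$ and $y_c>0$. Then some move from $c$ takes $y$ to a world $y'$ such that $x'\preceq y'$ for some $x'\in S_t$ with $|x'|=|x|$.*

*Proof.* Let $H=H(y)$. By (1), each colour of $H$ has more than $T$ men in $y$, and hence at least $T$ in $x$. Every move that we make in $y$ will be of one of the two kinds in Lemma 1. Thus no heavy colour ceases to be heavy, except possibly $c$ at the end of Case 4.

*Case 1: $c\notin H$ and $x_c<y_c$.* The truncations agree, so $T\le x_c\le y_c-1$. Move from $c$ to a least populated colour of $H$, and take $x'=x$. The truncation of $y$ is unchanged and $x_c\le y'_c$. Hence $x\preceq y'$.

*Case 2: $c\notin H$ and $x_c=y_c$.* Since $x\in S_{t+1}$, there is $b\neq c$ with $x'=x-e_c+e_b\in S_t$.

If $b\notin H$, make the same move in $y$. This preserves the agreement of truncations and the inequalities outside $H$.

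If $b\in H$, move in $y$ to a least populated colour of $H$. Outside $H$, both worlds lose one man of colour $c$. Inside $H$, all truncated entries remain $T$. In both situations $x'\preceq y'$.

*Case 3: $c\in H$, and $y_d\ge T$ for some $d\notin H$.* Move from $c$ to $d$, and take $x'=x$. The truncation of $y$ is unchanged and no entry outside $H$ decreases. Hence $x\preceq y'$.

*Case 4: $c\in H$, and $y_d<T$ for all $d\notin H$.* Now $x$ and $y$ agree outside $H$. Starting from $x$, make moves from $c$ as long as colour $c$ has more than $T$ men. Choose each move so that it leads from the current set $S_s$ into $S_{s-1}$. Stop early if a move goes to a colour outside $H$.

There are at most $|x|$ moves, so the final world $x'$ belongs to $S_t$. All its entries in $H$ are at least $T$.

If the last move went to $d\notin H$, move from $c$ to $d$ in $y$. Then $x'$ and $y'$ agree outside $H$ and are at least $T$ on $H$. Hence $x'\preceq y'$.

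Otherwise $x'_c=T$, and $x'$ agrees with $y$ outside $H$. Since $|x'|>kT$, some colour has more than $T$ men in $x'$. It belongs to $H\setminus\{c\}$, so this set is non-empty. Move in $y$ to a least populated colour of $H\setminus\{c\}$. The truncations still agree. Only $c$ may cease to be heavy, and $x'_c=T\le y'_c$. Hence $x'\preceq y'$. ∎

*Proof of Theorem 1.* For $j\ge0$, define
$$Y_j=\{y\mid x\preceq y\ \text{ for some } x \text{ with } x\in S_{j|x|}\}.$$
These sets decrease with $j$. They are contained in $S$, because $S$ is a $T$-threshold set. Lemma 2 gives
$$Y_{j+1}\subseteq\Phi(Y_j).\tag{3}$$

Each $Y_j$ is a $K$-threshold set. Indeed, $w_t\le K$ for all $t$, so $y\wedge K$ determines which inequalities $\sigma_t(y)\ge w_t$ hold. By (1), it then determines $H(y)$ and the entries outside $H(y)$. It therefore determines which $x$ satisfy $x\preceq y$.

There are at most $N$ truncations, so $Y_j=Y_{j+1}$ for some $j\le N$. By (3), this $Y_j$ is self-supporting, and so $Y_j\subseteq S_\infty$. For $|y|\ge K$, the relation $y\preceq y$ now gives
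$$y\in S_\infty\ \Longrightarrow\ y\in S_{N|y|}\ \Longrightarrow\ y\in Y_j\ \Longrightarrow\ y\in S_\infty.$$
This proves items 1 and 2 for sizes at least $K$.

A world of size $n<K$ is the only world with its truncation at $K$. There are at most $N$ worlds of that size, so their elimination ends within $N$ rounds. Items 1 and 2 follow for all sizes.

For item 3, let $x\in S_\infty$ with $|x|>kT$, and let $n\ge K$. The set $A=\{c\mid x_c\ge T\}$ is non-empty. Form a world $y$ of size $n$ by copying $x$ outside $A$ and spreading the remaining men as evenly as possible over $A$. Each colour of $A$ receives at least $K/k-T\ge w_2\ge T$ men. By (2), $A\subseteq H(y)$. Thus $x\preceq y$, and $y\in Y_j\subseteq S_\infty$.

Finally, item 1 shows that the outcome $S\setminus S_\infty$ is a $K$-threshold set. It is determined by its worlds of size at most $kK$, which can be computed by iterating $\Phi$. Proposition 1 turns it into a program. ∎

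The geometric growth of the reserves cannot be avoided.

**Theorem 2.** *For every $r\ge1$ there is a $2$-threshold set $S$ over $k=3r+4$ colours such that $S_\infty$ is not a $T'$-threshold set for any $T'<2^r$.*

*Proof.* Use $r+1$ pairs $P_1,\dots,P_{r+1}$ of *ordinary* colours, $r$ *clock* colours numbered $1,\dots,r$, and two *escape* colours. A pair is *complete* if both its colours occur. Let $p$ denote the vector of ordinary counts.

* For $1\le i\le r$, call $p$ *$i$-admissible* if $P_i$ or $P_{i+1}$ is complete and no colour of a later pair occurs.
* Call $p$ a *handover* if, for some $1\le i<r$, it is $i$-admissible and $P_i$ is not complete. In that case $p$ is admissible for $i$ and $i+1$, and for no other index.

Let $S$ consist of the worlds of three types:

(a) exactly one man has a clock colour, say $i$, nobody has an escape colour, and $p$ is $i$-admissible;

(b) nobody has a clock colour, exactly one man has an escape colour, and $p$ is not a handover;

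(c) at least two men have escape colours.

This is a $2$-threshold set. Let $x(m)$ be the world with $m\ge1$ men of each colour in $P_1$ and one man of clock colour $1$. It suffices to prove that $x(m)\notin S_\infty$ for $m<2^r$, and that $x(m)\in S_\infty$ for all large $m$.

Suppose that $x(m)\in S_\infty$. We follow moves inside the self-supporting set $S_\infty$. Assume we have reached a world of type (a) with clock $i$ in which $P_i$ is complete and no later pair occurs. Assume also that the smaller colour class of $P_i$ has at most $m/2^{i-1}$ men. This holds initially for $i=1$.

Move men out of that class until it is empty. To stay in $S$, each must take an ordinary colour. Afterwards $P_{i+1}$ must be complete, and its smaller class has between $1$ and $m/2^i$ men. If $i<r$, we are at a handover, so a move of the clock man must go to clock colour $i+1$. The argument then repeats. At $i=r$ it gives $m\ge2^r$.

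For large $m$, use heavy colours with $T=2$. Let $Z$ contain all worlds of types (b) and (c). Let it also contain each world $y$ of type (a), with clock $i$ and $|y|\ge K$, such that $P_i\subseteq H(y)$ or $P_{i+1}\subseteq H(y)$. We check that $Z$ is self-supporting.

In types (b) and (c), a man with an escape colour takes the other escape colour. Any other man takes an escape colour.

In type (a), consider first the clock man. If $p$ is not a handover, he takes an escape colour. If it is, he takes the other admissible clock colour. The heavy pair is then the last occupied pair, which serves for both clock colours. It stays heavy by Lemma 1(a).

Now consider a man of ordinary colour $c$. If one of $P_i,P_{i+1}$ lies in $H(y)\setminus\{c\}$, move him to a least populated colour of $H(y)\setminus\{c\}$. By (1), this is an occupied ordinary colour. Otherwise $c$ lies in a heavy pair and the other pair has a colour that is not heavy, and we move him there. In both situations, Lemma 1 keeps one of the two pairs heavy, so the new world is in $Z$.

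Thus $Z\subseteq S_\infty$. By (2), $x(m)\in Z$ for $m\ge K$. ∎

## 5 Proportional Bounds and the Number of Colours

Consider again Example 2. If $n$ is odd, every announced world uses all three colours. A non-empty self-supporting set would allow us to empty one colour, so none exists.

If $n$ is even, take a man of any colour. The other two colours cannot both occur $n/2$ times among the $n-1$ men he sees. He might therefore have one of them, and so the announced set is self-supporting.

With three colours, the outcome always has such an arithmetical description.

**Theorem 3.** *If $S$ is a Presburger set over at most three colours, then $S_\infty$ is effectively Presburger. Hence the outcome of an announcement program over at most three colours is defined by a computable announcement program.*

*Proof.* See the Appendix. ∎

The reason is that the eliminated worlds of each size form separate triangles, and only boundedly many of them can be large. With four colours, the worlds of each size form a three-dimensional set, in which chains of deductions can cross without interacting.

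**Lemma 3.** *Suppose that Presburger formulas with parameter $B$ define an undirected graph on $\{0,\dots,B\}$ and a set of its vertices, called sources. One can compute a Presburger set $S$ over four colours with the following properties. It has no world of size below $16$. For $n\ge16$, it is solvable for $n$ if and only if vertex $0$ is connected to a source in the graph with $B=\lfloor n/8\rfloor-1$.*

*Proof.* See the Appendix. ∎

**Theorem 4.** *There is an announcement program over four colours whose outcome is defined by no announcement program.*

*Proof.* In Lemma 3, take the edge $\{0,1\}$ and the edges $\{a,2a\}$ for $1\le a\le B/2$. Let $B$ be the only source. For $n\ge16$, the resulting set is solvable exactly when $\lfloor n/8\rfloor-1$ is a power of two.

This set of sizes is not ultimately periodic. Hence neither $S_\infty$ nor the outcome is Presburger. Proposition 1 completes the proof. ∎

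## 6 Complexity Results

We now ask whether an announcement guarantees an answer, whatever the size of the community.

PROBLEM $WISE$ (solvability for all sizes):

**Instance:** A finite set of colours and an announcement program over them.

**Question:** Is the announced set solvable for every $n\ge1$?

**Theorem 5.**

1. *$WISE$ is decidable for programs with constant bounds, with the number of colours part of the input. It is in EXPTIME if the announcement is given directly as a Boolean combination of conditions $x_c\ge t$, with constants in binary.*
2. *$WISE$ is decidable for arbitrary announcement programs over at most three colours.*
3. *For each fixed $k\ge4$, $WISE$ is $\Pi^0_1$-complete, and hence undecidable. This holds even if all non-constant bounds have the form $n/2+\beta$.*

*Proof.* (1) By Proposition 1 and Theorem 1(3), it suffices to test the sizes $n\le kT$ and $n=K$. Each has at most $N$ worlds. For a Boolean combination of thresholds, the test takes time polynomial in $N$ and the length of the formula. Moreover, $\log N=O(k\log T+k^2\log k)$.

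(2) By Theorem 3, emptiness of $S_\infty$ is expressed by a computable Presburger sentence.

(3) *Membership.* Solvability for any one size is decidable.

*Hardness.* Extra colours can be forbidden by the announcement, so let $k=4$. We reduce from non-halting of two-counter machines started with empty counters (Minsky 1967).

Suppose the machine has states $1,\dots,r$. Encode state $q$, with counter values $c_1,c_2$ after $t$ steps, by
$$q+r\cdot2^{c_1}3^{c_2}5^t.$$
Increments, decrements and zero tests become multiplications, divisions and divisibility tests by constants. One step is therefore given by a Presburger-definable partial function $f$, undefined in halting states. Let $f(0)$ be the code of the initial configuration. Because of the factor $5^t$, the orbit of $0$ is unbounded exactly when the machine does not halt.

On $\{0,\dots,B\}$, join $a$ to $f(a)$ when $f(a)\le B$, and make $a$ a source when $f(a)>B$. The property "the orbit exceeds $B$" holds at sources and is the same at both ends of each edge. Conversely, an orbit that exceeds $B$ first passes through a source. Thus $0$ is connected to a source if and only if its orbit exceeds $B$.

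By Lemma 3, the resulting announcement is solvable for all $n$ exactly when the machine does not halt. Proposition 1 supplies the program. ∎

## 7 Knowledge Representation with Silent Rounds

An announcement may also concern particular men, or what the men know. Consider the formulas
$$\varphi::=col_c(i)\mid i=j\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists i\,\varphi\mid \mathsf K_i\varphi\mid \mathsf C\varphi\mid[\varphi]\varphi\mid[\infty]\varphi,$$
where variables range over the men. A formula is evaluated at a placement in a set $X$ of possible placements, under an assignment of its free variables. Initially $X$ contains all placements of the $n$ men.

* $\mathsf K_i\varphi$ holds if $\varphi$ holds at every placement of $X$ that differs from the current one at most at man $i$.
* $\mathsf C\varphi$ holds if $\varphi$ holds at every placement reachable within $X$ by recolouring one man at a time.
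* $[\psi]\varphi$ holds if $\psi$ is false, or if $\varphi$ holds after $X$ is restricted to the placements satisfying $\psi$. This is the public announcement operator of Plaza (1989).
* $[\infty]\varphi$ holds if questioning the men in $X$ eventually produces an answer, or if $\varphi$ holds after $X$ is restricted to the placements in which it never does.

**Example 3.** Let $\bot$ be a false sentence. Then $[\psi][\infty]\bot$ says that, if $\psi$ is true, announcing it leads to an answer. The sentence $[\psi][\infty]\mathsf C\theta$ says that either announcing $\psi$ leads to an answer, or the silence makes $\theta$ common knowledge. Here $\psi$ may itself say, for instance, that at least two men know that some spot is white.

**Theorem 6.** *For any finite set of colours and any sentence of this logic, one can compute an announcement program with constant bounds that defines the worlds where the sentence holds. In particular, truth at all placements of all sizes is decidable.*

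*Proof.* Call the values of the free variables the *named men*, and fix the equalities among them. A placement then gives a pair $(u,x)$, where $u$ lists the colours of the named men and $x$ counts the colours of the others. By quantifier elimination for monadic first-order logic with equality, the first-order properties are effectively those that depend only on $(u,x\wedge T)$ for some $T$.

We show by induction on $\varphi$ that, if $X$ is defined by a first-order formula $\chi$, then $\varphi$ is effectively equivalent on $X$ to a first-order formula $\varphi'$. Bound variables are renamed apart as needed.

Atoms, connectives and quantifiers are immediate. For $\mathsf K_i\varphi$, take the conjunction, over all colours, of $\chi\to\varphi'$ rewritten so that man $i$ has that colour. For $[\psi]\varphi$, translate $\psi$ relative to $\chi$ and $\varphi$ relative to $\chi\wedge\psi'$.

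For $[\infty]\varphi$, we need Theorem 1(1) with named men. Extend Definition 6 by putting $(u,x)\preceq(u,y)$ when $x\preceq y$. The four cases of Lemma 2 leave $u$ fixed and are unchanged. The only new case is a move of a named man. If $(u,x)\in S_{t+1}$, he has a move to some $(u',x)\in S_t$, and we copy it to obtain $(u',y)$.

There are finitely many values of $u$, so the sets $Y_j$ stabilize as before. Thus the surviving placements form a computable first-order set. We then proceed as for a public announcement of that set.

For $\mathsf C\varphi$, choose $T$ so that both $\chi$ and $\varphi'$ depend only on the *class* $(u,x\wedge T)$. Members of one class with the same size are connected, by moving men among the colours that have at least $T$ men.

For $|x|>kT$, whether two classes are adjacent does not depend on $|x|$. To see this, consider a move between $v+e_c$ and $v+e_d$. Since $|v|\ge kT$, some entry of $v$ is at least $T$. Replace $v$ by $v\wedge T$ and enlarge that entry to reach any desired total of at least $kT$. Neither class changes. The same padding works for a move of a named man.

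Every path of pairs $(u,x)$ lifts to a path of placements. Hence, for $|x|>kT$, the truth of $\mathsf C\varphi$ depends only on the class. In general it therefore depends only on $(u,x\wedge(kT+1))$, and it can be computed on finitely many representatives.

A sentence thus defines a computable threshold set, and Proposition 1 applies. ∎

## 8 Related Work

**Social logic programming.** The language and its semantics are due to Buccafurri and Caminiti (2008), who take tolerance rules from Buccafurri and Gottlob (2002). Their decision problems concern one given collection of programs. Here a single program describes communities of every size.

**Generalized muddy children.** The closest earlier result is that of Gierasimczuk and Szymanik (2011). For two colours, they characterize solvability under announcements given by arbitrary generalized quantifiers. Their number-triangle representation is the two-colour case of our worlds and cells. In that case the worlds of one size form a path, so removing any world eventually removes all of them. Example 1 shows that this fails for three colours. We know of no earlier decision procedure for threshold announcements with arbitrarily many colours.

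**Iterated announcements.** Miller and Moss (2005) prove that satisfiability with iterated announcements is undecidable. Stan and Lin (2021) study parameterized model checking over regular Kripke structures. They show that it is decidable without iteration, and undecidable with iteration of a formula describing the steps of a counter machine. They also give a semi-algorithm, which terminates when the order of elimination is regular. Theorem 6 is a complete procedure for the wise men's observation model and iterated silence. In Theorem 5(3), the iterated statement is always "nobody knows his colour", and only the anonymous initial announcement varies.

**Cutoffs and populations.** Simulating a configuration by one with more agents is standard for well-structured systems (Finkel and Schnoebelen 2001). Our scales recall the rapidly growing thresholds of Rackoff (1978). Lemma 2 must also simulate arbitrarily many agents by boundedly many, indefinitely. The repeated halving in Theorem 2 resembles the splitting of populations studied by Bertrand et al. (2019).

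**Bootstrap percolation.** For three colours, elimination is the triangle filling process studied by Salo and Schabanel (2022; 2024). Its decomposition into non-touching triangles is known, and we reprove it for completeness. Finding an internally spanned region of intermediate size is an idea of Aizenman and Lebowitz (1988). What we add is definability of the limit, uniformly in $n$. The arithmetical coding in Theorem 5 follows Minsky (1967) and Conway (1972). Cairns (2018) obtains undecidability from circuits in three dimensions for a different process, the abelian sandpile.

## 9 Conclusions and Future Work

For announcements with constant bounds, the outcome of the wise men's reasoning can always be compiled back into social conditions, whatever the number of colours. For announcement programs with proportional bounds, this is always possible exactly when there are at most three colours.

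Our translations say whether an answer comes. They do not give its exact round, and we do not know whether that round is a Presburger function of the world for every threshold announcement. We also leave open the variant in which questioning continues until everybody knows, and the variant in which the king asks about only one attribute of each colour. Finally, the optimal threshold in Theorem 1 lies between $2^{\Omega(k)}$ and $2^{O(k\log k)}$ for $T=2$, and its exact growth is open.

## Appendix

### Proof of Proposition 1

*From programs to sets.* Count the agents having each interpretation. By induction on nesting, the truth of an SC is a Presburger condition on the counts of the other agents, since a set $D$ is described by a subvector of those counts. Being a social model is therefore a Presburger condition. So is its projection to the colour counts.

Now suppose that all bounds are constant. Round the lower bounds up, replace negative ones by $0$, and let $b$ be their sum over the program. A true SC has a witness with at most $b$ agents. Inductively, shrink the witnesses of its nested conditions, take their union, and add members of the original witness until the lower bound is met. The result is a subset of the original witness, so the upper bound still holds.

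Thus being a social model depends only on the counts of interpretations truncated at $b+1$. Let $I$ be the number of interpretations, and put $T=(b+1)I$. In a social model with $x_c\ge T$, some interpretation of colour $c$ occurs at least $b+1$ times, and a copy can be added. If $x_c>T$, one occurs more than $b+1$ times, and a copy can be removed. The defined set is therefore a $T$-threshold set.

*From sets to programs.* Consider a statement of the form "there are sets $X_1,\dots,X_r$ of agents such that $\theta$". Here $\theta$ is a Boolean combination of conditions "at least $l$ agents satisfy $L$", where $L$ is a conjunction of literals about colours and the sets $X_i$.

Represent each $X_i$ by an atom with the rule $okay(X_i)\leftarrow$, and add $ok\leftarrow not\ ok$. Add one further rule with head $ok$ for each valuation $u$ of the colour and set atoms and each truth assignment to the counting conditions that satisfies $\theta$. Its body lists the literals of $u$. For each counting condition, it also lists $[l-\varepsilon,\ ]\{L\}$ or its negation, as the truth assignment requires. Here $\varepsilon=1$ if $u$ satisfies $L$, and $\varepsilon=0$ otherwise.

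Every agent must have $ok$, and it is supported exactly when the chosen sets satisfy $\theta$. It remains supported when SCs are deleted. The program therefore defines the statement. This covers all threshold sets, using constant bounds.

Membership in $b+\mathbb Np_1+\dots+\mathbb Np_r$ says that each colour class $c$ can be split into one piece of size $b_c$ and, for each $i$, into $(p_i)_c$ further pieces labelled $i$. All pieces with the same label must have equal size.

For disjoint sets $X,Y$, we have $|X|=|Y|$ if and only if some $R$, disjoint from both, satisfies
$$|X\cup R|=|Y\cup R|=\lceil n/2\rceil.$$
Indeed, a common size $s$ is at most $\lfloor n/2\rfloor$, so $0\le\lceil n/2\rceil-s\le n-2s$.

The unions can be named by further sets. A set has size $\lceil n/2\rceil$ exactly when it has at least $n/2$ members and does not have at least $n/2+1$. Hence every Presburger set is described by a statement of the above form. ∎

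### Proof of Theorem 3

The case of two colours follows by forbidding the third, so let $k=3$. Fix $n\ge1$. Let $\Delta$ be the set of worlds of size $n$, and put $E_t=\Delta\setminus S_t$.

Call $F\subseteq\Delta$ *full* if no cell has exactly two of its three worlds in $F$. Write $\langle F\rangle$ for the least full superset of $F$. Then $E_\infty=\langle E_0\rangle$. Two sets *touch* if some cell meets both.

**Step 1: triangles.** For $a\in\mathbb N^3$ with $|a|\le n$, the *triangle*
$$R(a)=\{x\in\Delta\mid x\ge a\}$$
has *side* $n-|a|$. It is connected by moves. It is also full: if two worlds of the cell of $v$ dominate $a$, then $v\ge a$.

Suppose that a full set $F$ contains $R(a)$ and a world $z\notin R(a)$ touching it. Write $z=v+e_j$ with $v+e_i\ge a$. Then $z$ lies in the row
$$\{x\in\Delta\mid x\ge a-e_i,\ x_i=a_i-1\}.$$
Consecutive worlds in this row share a cell whose third world lies in $R(a)$. Hence $F$ contains the row, and so contains $R(a-e_i)$.

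A maximal triangle of $F$ therefore touches no other world of $F$. Consequently, if $F$ contains touching triangles $R(a)$ and $R(b)$, it contains their *hull* $R(\min(a,b))$. Touching implies $|\max(a,b)|\le n+1$. So the side of the hull is at most the sum of the two sides plus one.

Call a triangle $R$ *spanned* if $\langle E_0\cap R\rangle=R$. Start with the singletons of $E_0$, and repeatedly replace two touching triangles by their hull. Every triangle obtained is spanned. The final triangles do not touch, so their union is full and equals $E_\infty$. We call them *blocks*.

For any $s\ge1$, a block of side at least $s$ contains a spanned triangle of side between $s$ and $2s-1$. Take the first triangle of side at least $s$ formed inside it.

**Step 2: there are boundedly many large blocks.** Write $S$ as a Boolean combination of affine inequalities and congruences modulo a common $q$. Add $x_1\ge0$, $x_2\ge0$ and $x_3\ge0$ to the list of inequalities.

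Each inequality whose affine form is not constant on the plane $|x|=n$ defines a line in that plane. The number and directions of these lines do not depend on $n$. For each line $\lambda$, fix a non-zero vector $u_\lambda\in q\mathbb Z^3$ parallel to it. Choose $s\ge\max_\lambda\|u_\lambda\|_1$. A line is *near* a triangle if it is within $\ell_1$-distance $s$ of one of its worlds.

Let $R$ be spanned, with side between $s$ and $2s-1$. Let $u$ be one of the chosen vectors, and suppose that every line near $R$ is parallel to $u$. Translation by $u$ then preserves all the inequalities and congruences at every world of $R$. Thus $R+u\subseteq\Delta$ and
$$E_0\cap(R+u)=(E_0\cap R)+u.$$
So $R+u$ is spanned. It overlaps $R$, because its side is at least $\|u\|_1$. The two triangles therefore lie in the same block.

Start with such an $R$ in a block of side at least $s$. Translate it repeatedly by one of the chosen vectors until some line $\lambda$ is near it. This must happen, since $\Delta$ is finite. Then translate it by $u_\lambda$, which keeps $\lambda$ near, until a line not parallel to $\lambda$ is near as well.

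The resulting triangle lies in the original block and has diameter less than $4s$. Its worlds are therefore within $5s$ of two non-parallel lines. Hence they are within a distance $\rho$ of the intersection point, where $\rho$ is computable from $s$ and the directions.

There are boundedly many intersection points, and distinct blocks are disjoint. We obtain a computable bound $M$, independent of $n$, on the number of blocks of side at least $s$.

**Step 3: the formula.** A block of side less than $s$ has at most $s^2$ worlds. Since it is spanned, at least one more of its worlds is eliminated in each round until all are. It is therefore contained in $E_{s^2}$. Thus $E_\infty$ is the union of $E_{s^2}$ and at most $M$ triangles.

Every full set containing $E_{s^2}$ contains $E_\infty$. Hence $x\in S_\infty$ if and only if there are $a_1,\dots,a_M\in\mathbb N^3$ such that, for $n=|x|$,
$$E_{s^2}\cup R(a_1)\cup\dots\cup R(a_M)$$
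is full and does not contain $x$. Here $R(a)$ is empty when $|a|>n$.

The operator $\Phi$ effectively preserves Presburger definability, and fullness is a first-order condition. This characterization is therefore a computable Presburger formula in $x$. ∎

### Proof of Lemma 3

Fix $n\ge16$. Put $m=\lfloor n/2\rfloor$, $B=\lfloor n/8\rfloor-1$ and $V=\{0,\dots,B\}$.

**Coordinates.** Write a world as $(\ell;i,j)$, where $\ell=x_1+x_2-m$ is its *level*, $i=x_1$ its *column* and $j=x_3$ its *row*. Level $\ell$ is the rectangle
$$0\le i\le m+\ell,\qquad0\le j\le n-m-\ell.$$
The cells are exactly the sets
$$[\ell;i,j]=\{(\ell;i,j),(\ell;i,j+1)\}\ \cup\ \{(\ell+1;i,j),(\ell+1;i+1,j)\}$$
with $0\le i\le m+\ell$ and $0\le j<n-m-\ell$. We call the two parts the *lower pair* and the *upper pair*.

Call a world *dead* if it is not in $S_\infty$. If three worlds of a cell are dead, so is the fourth. Applying this along a row or column gives two rules.

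* **Row rule.** If rows $j,j+1$ of level $\ell$ are dead, then one dead world in row $j$ of level $\ell+1$ makes that whole row dead.
* **Column rule.** If columns $i,i+1$ of level $\ell+1$ are dead, then one dead world in column $i$ of level $\ell$ makes that whole column dead.

**The announcement.** A pair $(a,b)\in V^2$ is a *junction* if $a=b$ or $\{a,b\}$ is an edge. Let $S$ contain all worlds of size $n$ in levels $0,1,2,3$, except the following.

| Level | Excluded worlds |
|---|---|
| 0 | rows $0$ and $3$; rows $4a+1,\ 4a+2$ for each $a\in V$ |
| 1 | rows $0$ and $2$; the world $(1;4b+1,4a+2)$ for each junction $(a,b)$ |
| 2 | column $4b+1$ for each source $b$; the world $(2;4b+2,4a+1)$ for each junction $(a,b)$ |
| 3 | columns $4b+1,\ 4b+2$ for each $b\in V$ |

All these positions exist, since $4B\le m-4$. The description is Presburger, uniformly in $n$.

The *row of vertex $a$* is row $4a+1$ of level $1$. The *column of vertex $b$* is column $4b+1$ of level $2$. By the two rules, each is dead as soon as one of its worlds is.

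For a junction $(a,b)$, the cell $[1;4b+1,4a+1]$ consists of two excluded worlds, one world in the row of $a$, and one in the column of $b$. So that row is dead if and only if that column is.

Let $U$ be the set of vertices connected to a source. It follows that the row and column of every vertex in $U$ are dead.

**Suppose that $0\in U$.** Then rows $0,1,2$ of level $1$ are dead, and so is column $1$ of level $2$. By the row rule, rows $0$ and $1$ of level $2$ are dead. Row $0$ of level $3$ contains an excluded world, so the row rule makes it dead as well.

Thus row $0$ is dead in each of the levels $0,1,2,3$. Level $4$ is entirely excluded. The column rule now kills levels $3,2,1,0$ in turn. Hence $S$ is solvable for $n$.

**Suppose that $0\notin U$.** Let $Z$ be the set of worlds of $S$ of size $n$, with the rows and columns of the vertices in $U$ removed. It contains the row of vertex $0$, so it is non-empty. We check that no cell meets $Z$ in exactly one world.

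*Cells $[-1;i,j]$ and $[3;i,j]$.* Only one pair can meet $Z$. It lies in a row of level $0$ or a column of level $3$. Each such row or column is either contained in $Z$ or disjoint from it.

*Cells $[0;i,j]$.* The lower pair misses $Z$ exactly when $j\in\{0,2\}$ or $j=4a+1$ with $a\in V$. In those cases, row $j$ of level $1$ is either contained in $Z$ or disjoint from it. For every other $j$, that row has no two adjacent worlds outside $Z$, so both pairs meet $Z$.

*Cells $[2;i,j]$.* The upper pair misses $Z$ exactly when $i=4b+1$ with $b\in V$. In that case, column $i$ of level $2$ is either contained in $Z$ or disjoint from it. For every other $i$, that column has no two adjacent worlds outside $Z$, so both pairs meet $Z$.

*Cells $[1;i,j]$.* Row $1$ of level $1$ lies in $Z$. So the lower pair can miss $Z$ only in the cell of a junction $(a,b)$ with $a\in U$. The upper pair can miss $Z$ only in the cell of a junction $(a,b)$ with $b\in U$. At a junction, $a\in U$ if and only if $b\in U$, so its cell has zero or two worlds in $Z$. In every other cell, both pairs meet $Z$.

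All remaining cells miss $Z$. Hence $Z$ is self-supporting, and $S$ is not solvable for $n$. ∎

## List of Symbols and Abbreviations

| Symbol | Meaning |
|---|---|
| SOLP, SC | Social Logic Programming, social condition |
| $x\wedge T$ | the colour counts of $x$, truncated at $T$ |
| $\Phi$ | the silence operator |
| $S_t$, $S_\infty$ | the worlds that survive $t$ silent rounds, or all of them |
| $K$, $N$ | $T(2k)^k$ and $(K+1)^k$ |
| $\sigma_t(y)$ | the sum of all but the $t-1$ largest entries of $y$ |
| $H(y)$ | the heavy colours of $y$ |
| $x\preceq y$ | the simulation relation of Definition 6 |
| $WISE$ | the problem of solvability for all sizes |
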